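# ATTENUATION OF THE VARIATIONAL MODULUS OF CONVEXITY: A PROOF BY COMPLETING THE SQUARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a proper, lower semicontinuous, prox-bounded function on $\mathbb R^n$ be prox-regular at a point for a subgradient, with variational modulus of convexity $m$ there. Adly and Rockafellar showed that, for small $\lambda>0$, its Moreau envelope has modulus $m/(1+\lambda m)$ at the corresponding shifted point. We derive this law directly from the description of the modulus by uniform quadratic growth. One completion of the square gives the local smoothness of the envelope and transfers growth inequalities in both directions. The argument needs neither second subderivatives nor the resolvent theory of prox-regular functions. It includes the case $m=+\infty$ and works on an explicit interval of parameters $\lambda$.

**Key words.** Moreau envelope, prox-regularity, variational modulus of convexity, uniform quadratic growth, attenuation law.

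**AMS subject classifications.** 49J52; 49J53; 90C26.

## 1. Introduction.

Moreau regularization is a standard way of replacing a nonsmooth function by a better behaved one, and it is natural to ask how much curvature is lost in the exchange. For a proper, lower semicontinuous (lsc) function $f:\mathbb R^n\to(-\infty,+\infty]$ and $\lambda>0$, the *Moreau envelope* and the *proximal mapping* are

$$e_\lambda f(y):=\inf_{x}\Big\{f(x)+\tfrac1{2\lambda}\|y-x\|^2\Big\},\qquad P_\lambda f(y):=\operatorname*{arg\,min}_{x}\Big\{f(x)+\tfrac1{2\lambda}\|y-x\|^2\Big\}.$$

Curvature at a point $\bar x$, relative to a limiting subgradient $\bar v\in\partial f(\bar x)$, is measured by the *variational modulus of convexity* $m=\operatorname{cnv}f(\bar x\,|\,\bar v)$ of Gfrerer [2] and Rockafellar [8]. Suppose that $f$ is prox-bounded (has a quadratic minorant) and is prox-regular at $\bar x$ for $\bar v$. Adly and Rockafellar [1, Thm. 3.4, Rem. 3.5] proved that, for all sufficiently small $\lambda>0$,

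$$\operatorname{cnv}(e_\lambda f;x_\lambda)=\frac{m}{1+\lambda m},\qquad x_\lambda:=\bar x+\lambda\bar v,\tag{1.1}$$

where the right side means $1/\lambda$ if $m=+\infty$.

Their proof has four stages. The resolvent description of $P_\lambda f$ in [9, Prop. 13.37] is developed into a chart between two subgradient graphs. The strict second subderivative is shown to commute with the envelope. The resulting expression is minimized over the unit sphere. Finally, a formula from [8] converts the minimum back into a modulus.

For the quadratic $\frac s2\|\cdot\|^2$ with $1+\lambda s>0$, however, (1.1) is just a completion of the square. Since the modulus can be defined by comparing $f$ with quadratics, one may hope that the same computation settles the general case.

**Main contribution.** We show that it does, under the same assumptions. The computation expresses the gap between $e_\lambda f$ and a quadratic of curvature $s/(1+\lambda s)$ through the gap between $f$ and a quadratic of curvature $s$:

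$$\text{gap of }e_\lambda f\text{ at }y'\;=\;\inf_{x'}\big\{\text{gap of }f\text{ at }x'\;+\;\text{a square}\big\}.$$

Choosing $x'$ to attain the infimum carries growth from $f$ to $e_\lambda f$. Choosing $y'$ to make the square vanish carries it back. The same identity gives the differentiability of $e_\lambda f$ and the Lipschitz continuity of $P_\lambda f$ near $x_\lambda$, so these facts need not be imported. The proof of (1.1) consists of Lemmas 2.1, 3.1 and 3.2 and Theorem 3.3, and it relies on no cited result. The statements of [1, Lem. 3.3, Thm. 3.4] about strict second subderivatives are no longer steps toward (1.1), but we prove them as well.

**Relation to earlier work.** The local $C^{1,1}$ smoothness of the envelope is due to Poliquin and Rockafellar [6], who also studied its hypoconvexity, convexity and strong convexity. Making the prox-regularity inequality global, as in Lemma 2.1, is a standard step in that theory; see also [9, Prop. 13.37]. Building on that theory, Khanh, Mordukhovich and Phat [4, Thms. 3.2, 4.4] characterized variational convexity and its strong version through the envelope. Their results correspond to the levels $s\ge0$ of Theorem 3.3(a), for small $\lambda$.

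The algebra is not new either. Our identity is a recentered form of the rule for the envelope of a quadratically shifted function. Khanh, Khoa, Mordukhovich and Phat [3, Sect. 4] use that rule to transfer growth at a single strong local minimizer, and its case $s=0$ is [1, (3.3)]. What we add is the observation that this rule, applied at all nearby subgradient pairs, gives the whole of (1.1) together with the regularity needed to state it.

**Organization of the paper.** Section 2 contains the definitions and a lemma on supporting quadratics. Section 3 proves the attenuation law and then the commutation formula. Section 4 tests the range of $\lambda$ on an example, and Section 5 concludes. Appendix A expresses the modulus through strict second subderivatives.

## 2. Supporting Quadratics and the Modulus.

Throughout, $f:\mathbb R^n\to(-\infty,+\infty]$ is proper and lsc, $(\bar x,\bar v)\in\operatorname{gph}\partial f$ is fixed, and $\mathbb B(x,\delta)$ denotes an open ball.

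**2.1. Admissible levels.** For $\delta>0$, put

$$\Gamma_\delta:=\{(x,v)\in\operatorname{gph}\partial f:\ \|x-\bar x\|<\delta,\ \|v-\bar v\|<\delta,\ f(x)<f(\bar x)+\delta\}.$$

Pairs $(x,v)\in\operatorname{gph}\partial f$ converge *attentively* to $(\bar x,\bar v)$ if $(x,v,f(x))\to(\bar x,\bar v,f(\bar x))$. By lower semicontinuity, pairs taken from $\Gamma_\delta$ do so as $\delta\downarrow0$. For $s\in\mathbb R$, $v\in\mathbb R^n$ and $x$ with $f(x)$ finite, let

$$q^s_{x,v}(x'):=f(x)+\langle v,x'-x\rangle+\tfrac s2\|x'-x\|^2 .$$

The level $s$ is *admissible* for $f$ at $(\bar x,\bar v)$ if, for some radius $\delta>0$,

$$f\ge q^s_{x,v}\ \text{ on }\mathbb B(\bar x,\delta)\quad\text{for all }(x,v)\in\Gamma_\delta.\tag{2.1}$$

This property persists when $s$ or $\delta$ is decreased. The modulus $\operatorname{cnv}f(\bar x\,|\,\bar v)$ is the supremum of the admissible levels. *Prox-regularity* at $\bar x$ for $\bar v$ means that some level is admissible.

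This is the working definition of the modulus in [1, Def. A.1]. By [7, Thm. 1], $s$ is admissible exactly when $f$ is variationally $s$-convex at $\bar x$ for $\bar v$. That equivalence explains the terminology and is not used below.

The definition is local. If $g$ is $C^1$ near $\bar y$, then $\partial g=\{\nabla g\}$ there, and we write $\operatorname{cnv}(g;\bar y)$ for the modulus at $(\bar y,\nabla g(\bar y))$. By the continuity of $g$ and $\nabla g$, a level $c$ is then admissible if and only if, on some open ball $W$ centered at $\bar y$,

$$g(y')\ge g(y)+\langle\nabla g(y),y'-y\rangle+\tfrac c2\|y'-y\|^2\qquad(y,y'\in W).\tag{2.2}$$

**2.2. From local to global support.** The envelope depends on the values of $f$ far from $\bar x$. We therefore accompany the modulus by a global quantity:

$$m:=\operatorname{cnv}f(\bar x\,|\,\bar v),\qquad m_0:=\sup\{s\in\mathbb R:\ f\ge q^s_{\bar x,\bar v}\text{ on }\mathbb R^n\}.\tag{2.3}$$

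**Lemma 2.1** (Global support). *Let $f$ be prox-bounded, and prox-regular at $\bar x$ for $\bar v$. Then $\min\{m,m_0\}>-\infty$. For every real $s<\min\{m,m_0\}$ there is $\delta_0>0$ such that $f\ge q^s_{x,v}$ on $\mathbb R^n$ for all $(x,v)\in\Gamma_{\delta_0}$.*

*Proof.* Prox-regularity gives $m>-\infty$. It also bounds $(f-q^0_{\bar x,\bar v})(x')/\|x'-\bar x\|^2$ from below on a punctured ball around $\bar x$. A quadratic minorant of $f$ bounds this quotient from below outside the ball. Hence $m_0>-\infty$.

Now let $s<\min\{m,m_0\}$. Take $\delta$ as in (2.1), and take $t\in(s,m_0)$. The difference $q^s_{x,v}-q^s_{\bar x,\bar v}$ is an affine function whose coefficients tend to $0$ as $(x,v)\to(\bar x,\bar v)$ attentively. So there is $\delta_0\in(0,\delta]$ such that, for $(x,v)\in\Gamma_{\delta_0}$, this difference is at most $\frac{t-s}2\|\cdot-\bar x\|^2$ outside $\mathbb B(\bar x,\delta)$. There we get $q^s_{x,v}\le q^t_{\bar x,\bar v}\le f$. Inside the ball, (2.1) applies. ∎

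**2.3. Strict second subderivative.** The following notions from [8] are needed only to state the results in the form given in [1]. Set

$$\Delta^2_\tau f(x\,|\,v)(\xi):=\frac{2}{\tau^2}\big(f-q^0_{x,v}\big)(x+\tau\xi).$$

Then $d^2_*f(\bar x\,|\,\bar v)(\xi)$ is the lower limit of $\Delta^2_\tau f(x\,|\,v)(\xi')$ as $\tau\downarrow0$, $\xi'\to\xi$, and $(x,v)\to(\bar x,\bar v)$ attentively. Rockafellar's formula [8, Thm. 2.2] reads

$$\operatorname{cnv}f(\bar x\,|\,\bar v)=\inf_{\|w\|=1}d^2_*f(\bar x\,|\,\bar v)(w).\tag{2.4}$$

Its short proof is in Appendix A.

## 3. Attenuation via a gap identity.

**3.1. The identity and the smoothness of the envelope.**

**Lemma 3.1** (Gap identity). *Let $\lambda>0$ and $s\in\mathbb R$ satisfy $\kappa:=1+\lambda s>0$. Given $x$ with $f(x)$ finite and $v\in\mathbb R^n$, set $y:=x+\lambda v$ and*

$$Q^s_{x,v}(y'):=f(x)+\tfrac\lambda2\|v\|^2+\langle v,y'-y\rangle+\tfrac{s}{2\kappa}\|y'-y\|^2 .$$

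*Then, for every $y'\in\mathbb R^n$,*

$$\big(e_\lambda f-Q^s_{x,v}\big)(y')=\inf_{x'}\Big\{\big(f-q^s_{x,v}\big)(x')+\frac{\|y'-y-\kappa(x'-x)\|^2}{2\lambda\kappa}\Big\},\tag{3.1}$$

*and the set of minimizers on the right is $P_\lambda f(y')$.*

*Proof.* Write $a=x'-x$ and $h=y'-y$, so that $y'-x'=\lambda v+h-a$. Expanding and then completing the square in $a$, we find

$$\begin{aligned}q^s_{x,v}(x')+\frac{\|y'-x'\|^2}{2\lambda}&=f(x)+\frac\lambda2\|v\|^2+\langle v,h\rangle+\frac s2\|a\|^2+\frac{\|h-a\|^2}{2\lambda}\\&=Q^s_{x,v}(y')+\frac{\|h-\kappa a\|^2}{2\lambda\kappa}.\end{aligned}$$

Add $(f-q^s_{x,v})(x')$ to both sides and minimize over $x'$. ∎

From now on, $\lambda>0$ is subject to the condition

$$-1/\lambda<\min\{m,m_0\}.\tag{3.2}$$

Under the assumptions of Lemma 2.1, it holds for all sufficiently small $\lambda$.

**Lemma 3.2** (Local smoothness). *Let $f$ be prox-bounded, and prox-regular at $\bar x$ for $\bar v$, and let $\lambda$ satisfy (3.2). Then $P_\lambda f$ has nonempty values, and there are $\delta_0,L>0$ for which the following hold.*

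(a) *If $(x,v)\in\Gamma_{\delta_0}$ and $y=x+\lambda v$, then $e_\lambda f$ is differentiable at $y$, and*

$$e_\lambda f(y)=f(x)+\tfrac\lambda2\|v\|^2,\qquad\nabla e_\lambda f(y)=v,\qquad P_\lambda f(y)=\{x\}.$$

*Moreover, $\|x'-x\|\le L\|y'-y\|$ whenever $y'\in\mathbb R^n$ and $x'\in P_\lambda f(y')$.*

(b) *For each $\delta>0$, the set $W_\delta:=\{x+\lambda v:(x,v)\in\Gamma_\delta\}$ is a neighborhood of $x_\lambda$.*

*In particular, $e_\lambda f$ is $C^{1,1}$ near $x_\lambda$, and $\nabla e_\lambda f(x_\lambda)=\bar v$.*

*Proof.* (a) Fix $s$ strictly between the two sides of (3.2). Take $\delta_0$ from Lemma 2.1, and let $(x,v)\in\Gamma_{\delta_0}$. The function $f-q^s_{x,v}$ is lsc, nonnegative, and zero at $x$. The expression minimized in (3.1) is therefore proper, lsc and coercive, so $P_\lambda f(y')\ne\emptyset$. Evaluating that expression at a minimizer $x'\in P_\lambda f(y')$, and then at $x$, gives

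$$\frac{\|y'-y-\kappa(x'-x)\|^2}{2\lambda\kappa}\ \le\ \big(e_\lambda f-Q^s_{x,v}\big)(y')\ \le\ \frac{\|y'-y\|^2}{2\lambda\kappa}.$$

The middle term is thus $O(\|y'-y\|^2)$, so $e_\lambda f$ has the same value and gradient at $y$ as $Q^s_{x,v}$. Comparing the outer terms gives $\kappa\|x'-x\|\le2\|y'-y\|$. We may take $L=2/\kappa$, and the case $y'=y$ shows that $P_\lambda f(y)=\{x\}$.

(b) Let $y_k\to x_\lambda$. Choose $x_k\in P_\lambda f(y_k)$ and set $v_k:=(y_k-x_k)/\lambda$. The minimality of $x_k$ says that $f\ge q^{-1/\lambda}_{x_k,v_k}$, so $v_k\in\partial f(x_k)$. Part (a), applied at $(\bar x,\bar v)$, gives $x_k\to\bar x$, hence $v_k\to\bar v$, and

$$f(x_k)=e_\lambda f(y_k)-\tfrac\lambda2\|v_k\|^2\ \to\ e_\lambda f(x_\lambda)-\tfrac\lambda2\|\bar v\|^2=f(\bar x).$$

Thus $(x_k,v_k)\in\Gamma_\delta$, and so $y_k\in W_\delta$, for all large $k$. This proves (b).

Finally, (a) shows that $\nabla e_\lambda f=(\mathrm I-P_\lambda f)/\lambda$ is Lipschitz on the neighborhood $W_{\delta_0}$. ∎

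**3.2. Transfer of levels and recovery of the modulus.**

**Theorem 3.3** (Attenuation and recovery). *Let $f:\mathbb R^n\to(-\infty,+\infty]$ be proper, lsc and prox-bounded, and let it be prox-regular at $\bar x$ for $\bar v\in\partial f(\bar x)$. With $m,m_0$ as in (2.3), let $\lambda>0$ satisfy (3.2), as every sufficiently small $\lambda$ does. Set $x_\lambda=\bar x+\lambda\bar v$.*

(a) *A level $s>-1/\lambda$ is admissible for $f$ at $(\bar x,\bar v)$ if and only if $s/(1+\lambda s)$ is admissible for $e_\lambda f$ at $(x_\lambda,\bar v)$.*

(b) *With the last expression read as $1/\lambda$ when $m=+\infty$,*

$$c_\lambda:=\operatorname{cnv}(e_\lambda f;x_\lambda)=\inf_{\|w\|=1}d^2_*[e_\lambda f](x_\lambda\,|\,\bar v)(w)=\frac m{1+\lambda m}.\tag{3.3}$$

*Consequently $c_\lambda\uparrow m$ as $\lambda\downarrow0$, and $m=c_\lambda/(1-\lambda c_\lambda)$ when $m$ is finite.*

*Proof.* (a) Put $\kappa=1+\lambda s$, $c=s/\kappa$ and $g=e_\lambda f$. For $(x,v)\in\Gamma_{\delta_0}$ and $y=x+\lambda v$, Lemma 3.2(a) shows that the right side of (2.2) is exactly $Q^s_{x,v}(y')$.

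Suppose that (2.1) holds, with $\delta\le\delta_0$. Let $W\subset W_\delta$ be an open ball centered at $x_\lambda$. Given $y,y'\in W$, write $y=x+\lambda v$ and $y'=x'+\lambda v'$ with both pairs in $\Gamma_\delta$. Since $P_\lambda f(y')=\{x'\}$, the infimum in (3.1) is attained at $x'\in\mathbb B(\bar x,\delta)$, where both terms are nonnegative. Hence $g(y')\ge Q^s_{x,v}(y')$, which is (2.2).

Conversely, suppose that (2.2) holds on $W=\mathbb B(x_\lambda,\rho)$. Choose $\delta\in(0,\delta_0]$ with $(1+\lambda+2\kappa)\delta\le\rho$. Given $(x,v)\in\Gamma_\delta$ and $x'\in\mathbb B(\bar x,\delta)$, the points

$$y:=x+\lambda v,\qquad y':=y+\kappa(x'-x)$$

lie in $W$, and they make the square in (3.1) vanish. Therefore

$$\big(f-q^s_{x,v}\big)(x')\ \ge\ \big(g-Q^s_{x,v}\big)(y')\ \ge\ 0,$$

which is (2.1).

(b) No level above $1/\lambda$ is admissible for $g$, because

$$g(x_\lambda+h)\le f(\bar x)+\tfrac1{2\lambda}\|\lambda\bar v+h\|^2=g(x_\lambda)+\langle\bar v,h\rangle+\tfrac1{2\lambda}\|h\|^2 .$$

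So $c_\lambda$ is the supremum of the admissible levels of $g$ below $1/\lambda$. The map $s\mapsto s/(1+\lambda s)$ is an increasing homeomorphism of $(-1/\lambda,+\infty)$ onto $(-\infty,1/\lambda)$, and $m>-1/\lambda$. Taking suprema in (a) therefore gives $c_\lambda=m/(1+\lambda m)$. The expression for $c_\lambda$ as an infimum is (2.4) applied to $g$. The last two assertions follow from the formula for $c_\lambda$. ∎

*Remark 3.4* (A common range of parameters). If $f+\frac r2\|\cdot\|^2$ is convex for some $r\ge0$, then $m\ge-r$ and $m_0\ge-r$ at every pair in $\operatorname{gph}\partial f$. Theorem 3.3 then holds at all these pairs whenever $\lambda r<1$. Uniformity of this kind is needed in the application of (1.1) by Phat and Rockafellar [5, Thm. 3.10, Rem. 3.11].

**3.3. The commutation formula.** For completeness, we also obtain [1, Lem. 3.3] on the range (3.2). The passage to the limit follows [1], with Lemma 3.2 supplying its prerequisites.

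**Proposition 3.5** (Commutation). *Under the assumptions of Theorem 3.3,*

$$d^2_*[e_\lambda f](x_\lambda\,|\,\bar v)=e_{\lambda/2}\big[d^2_*f(\bar x\,|\,\bar v)\big].$$

*Proof.* Write $D=d^2_*f(\bar x\,|\,\bar v)$ and $E=d^2_*[e_\lambda f](x_\lambda\,|\,\bar v)$. Let $(x,v)\in\Gamma_{\delta_0}$. In (3.1), take $s=0$, $y'=y+\tau\xi$ and $x'=x+\tau\eta$. By Lemma 3.2(a),

$$\Delta^2_\tau[e_\lambda f](x+\lambda v\,|\,v)(\xi)=\min_\eta\Big\{\Delta^2_\tau f(x\,|\,v)(\eta)+\tfrac1\lambda\|\xi-\eta\|^2\Big\},\tag{3.4}$$

and every minimizer satisfies $\|\eta\|\le L\|\xi\|$. By Lemma 3.2, the sequences $(y_k,\nabla e_\lambda f(y_k))$ with $y_k\to x_\lambda$ are, from some index on, exactly the sequences $(x_k+\lambda v_k,v_k)$ with $(x_k,v_k)\to(\bar x,\bar v)$ attentively.

Fix $\xi$. For any $\eta$, insert into (3.4) a sequence $(x_k,v_k,\tau_k,\eta_k)$ that realizes the lower limit $D(\eta)$. This gives $E(\xi)\le D(\eta)+\frac1\lambda\|\xi-\eta\|^2$.

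Next, take a sequence $(x_k+\lambda v_k,v_k,\tau_k,\xi_k)$ that realizes $E(\xi)$. The corresponding minimizers $\eta_k$ in (3.4) are bounded, and any cluster point $\eta$ satisfies $E(\xi)\ge D(\eta)+\frac1\lambda\|\xi-\eta\|^2$. Hence $E(\xi)=e_{\lambda/2}D(\xi)$. ∎

## 4. A worked example: the range of the parameter.

The quantity $m_0$ cannot be dropped from (3.2). Let $f$ be the indicator function of $\{0,2\}\subset\mathbb R$, and let $(\bar x,\bar v)=(0,1)$. Every level is admissible, so $m=+\infty$. Since $q^s_{0,1}(2)=2+2s$, we have $m_0=-1$, and (3.2) becomes $\lambda<1$. Here

$$e_\lambda f(y)=\frac{\min\{y^2,(y-2)^2\}}{2\lambda},\qquad x_\lambda=\lambda .$$

For $\lambda<1$, the envelope equals $y^2/(2\lambda)$ near $x_\lambda$. Its modulus is $1/\lambda$, in agreement with (3.3). For $\lambda=1$, the envelope has a concave kink at $x_\lambda$, and no level is admissible. For $\lambda>1$, its derivative at $x_\lambda$ is $1-2/\lambda$, so $\bar v$ is no longer a subgradient there.

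## 5. Conclusion.

For a prox-bounded function that is prox-regular at the base pair, the attenuation law comes from the action of the Moreau envelope on supporting quadratics. When $\lambda$ satisfies (3.2), identity (3.1) at one level of global support gives the local smoothness of the envelope. At an arbitrary level $s>-1/\lambda$, it matches the growth inequalities of $f$ with those of $e_\lambda f$. The formula for the modulus then follows by taking a supremum.

## Appendix A. Proof of the modulus formula.

We verify (2.4) by the compactness argument of [1, Thm. A.2]. Denote its right side by $\mu$. The inequality $f\ge q^s_{x,v}$ at the point $x+\tau\xi$ is the same as $\Delta^2_\tau f(x\,|\,v)(\xi)\ge s\|\xi\|^2$. Passing to the lower limit shows that $\mu\ge s$ for every admissible $s$.

If $s$ is not admissible, then (2.1) fails for each $\delta=1/k$. This gives $(x_k,v_k)\in\Gamma_{1/k}$, $\tau_k\in(0,2/k)$ and unit vectors $w_k$ with $\Delta^2_{\tau_k}f(x_k\,|\,v_k)(w_k)<s$. At a cluster point $w$ of $(w_k)$ we obtain $\mu\le d^2_*f(\bar x\,|\,\bar v)(w)\le s$. Thus $\mu$ is at least every admissible level and at most every other level, which proves (2.4). ∎
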